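# On the Number of Plane Rotations Needed by Proteus-Type EVD Trackers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**To follow $r$ eigenvectors, the tracker Proteus-1 uses $r(r+1)/2$ plane rotations per sample. Proteus-2 uses $2r-1$, but at equal convergence speed its error can be arbitrarily larger. We determine, to leading order, how many rotations are needed to match the average accuracy of Proteus-1. We consider trackers that store only their EVD estimates, update them by plane rotations, and are locally at least as fast as Proteus-1 in every error mode. Accuracy is the small-gain steady-state variance given by the ODE method, for Gaussian data with distinct signal eigenvalues in white noise. For every such spectrum, 1) a randomized tracker with $2r-1$ rotations has exactly the ODE of Proteus-1 and $\ln 4\approx1.39$ times its variance in every mode; 2) at no greater rotation count, the variance ratio averaged over the modes can be made $1+O(1/\ln r)$; and 3) an average ratio of $1+o(1)$ requires $(2-o(1))r$ rotations, however the planes and angles are chosen.**

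*Index Terms*—**EVD tracking, lower bounds, ODE method, plane rotations, randomized algorithms.**

## I. Introduction

The Proteus algorithms of Champagne and Liu [2] track the dominant part of an eigenvalue decomposition (EVD) with plane rotations, which keep the $r$ eigenvector estimates in $\mathbb C^N$ orthonormal. Proteus-1 corrects each pair of estimates with a gain equal to the reciprocal of their eigenvalue gap. This reproduces the exact EVD update to first order and takes $r(r+1)/2$ rotations. Proteus-2 replaces the gap $\lambda_i-\lambda_j$ by $\lambda_i$, which lowers the count to $2r-1$ and the cost to $O(Nr)$. Champagne [1] showed that both algorithms are governed by one system of ordinary differential equations (ODE), with different gain matrices, and used it to study their convergence and numerical stability. The simplified gains have a price: the correction between two eigenvectors becomes slow when their eigenvalues are close.

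Here we ask whether that price must be paid. We construct trackers with at most $2r-1$ rotations whose ODE is exactly that of Proteus-1. Under the Gaussian model of Section II, the first has $\ln4$ times the small-gain variance of Proteus-1 in every error mode. For the second, the average of these ratios tends to 1 as $r\to\infty$, uniformly in the spectrum. For Proteus-2, tuned to the same speed, this average exceeds $r/3$ on a spectrum with equal spacing. We also prove that $(2-o(1))r$ rotations are necessary for an average ratio tending to 1. If every pair of estimates is corrected in every update, the minimum is exactly $2r-1$.

Like the Proteus algorithms, our trackers store only the EVD estimates. Methods that keep an additional small matrix and can postpone rotations [3], [4] lie outside the lower bounds. The fast multipole method applies a rank-one EVD update in linear time at fixed accuracy [5], but its constant grows with the accuracy and the transformation is only approximately orthogonal.

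Several of our tools have precedents. The gossip theorem [6] already gives $2r-2$ as a lower bound when all pairs are corrected, and partial gossip was studied in [7]. Our algebraic argument, in the spirit of Scott's inequality [8], gives the exact count. Random grids as unbiased kernel estimators appear in [9], randomly scaled hierarchies in [10], and unbiased random corrections to tree summation in [11]. The new point in our constructions is that one random hierarchy reproduces all the Proteus-1 gains in the mean, with a relative variance independent of the spectrum, and can be executed with the rotation count of Proteus-2.

## II. Problem Formulation

### A. Rotation Trackers

Let $1\le r<N$ and $n=r+1$. The state of a tracker consists of eigenvector estimates $U=[u_1,\dots,u_r]$, signal eigenvalue estimates $\lambda_1,\dots,\lambda_r$, and a noise eigenvalue estimate $\lambda_n$. When a sample $x$ arrives, the phases of the $u_i$ are adjusted so that $u_i^Hx\ge0$, and one forms

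$$\xi_i=u_i^Hx\quad(i\le r),\qquad \xi_n=\|x-UU^Hx\|,\qquad u_n=(x-UU^Hx)/\xi_n. \tag{1}$$

We assume that all $\xi_i>0$, which holds almost surely under the model below. With gain $\gamma>0$, the update is

$$U\leftarrow[U,u_n]\,V\,[I_r,0]^T,\qquad \lambda_i\leftarrow(1-\gamma)\lambda_i+\gamma\xi_i^2/N_i, \tag{2}$$

where $N_i=1$ for $i\le r$ and $N_n=N-r$.

A *plane rotation* is an $n\times n$ matrix $\exp(\alpha J_{ij})$, where $J_{ij}=e_ie_j^T-e_je_i^T$ and $\alpha$ is real. We say that it *joins* $i$ and $j$. We call (1) and (2) a *rotation tracker* if $V$ is a product of plane rotations and

$$V=I+\gamma\Theta+o(\gamma),\qquad\gamma\to0. \tag{3}$$

The matrix $\Theta=[\theta_{ij}]$ is then skew-symmetric. The number of rotations, their planes and their angles may depend in any measurable way on $\gamma$, $\xi$, the eigenvalue estimates and fresh random numbers. The *rotation count* $m$ is the lower limit of the number of rotations as $\gamma\to0$. It may be random.

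The Proteus algorithms have the bilinear form $\theta_{ij}=l_{ij}\xi_i\xi_j$. For $i<j$, their gains are [1, eq. (11)]

$$l_{ij}=\frac1{\lambda_j-\lambda_i}\quad\text{(Proteus-1)},\qquad l_{ij}=-\frac1{\lambda_i}\quad\text{(Proteus-2)}. \tag{4}$$

We write $\Theta^{(1)}$ for the matrix $\Theta$ of Proteus-1.

### B. Linearization and Steady-State Error

Let the samples be independent circular complex Gaussian vectors with covariance $U^o\Lambda^oU^{oH}$, where

$$\lambda_1^o>\dots>\lambda_r^o>\lambda_{r+1}^o=\dots=\lambda_N^o>0. \tag{5}$$

Unconditional expectations are taken at the equilibrium $u_i=u_i^o$, $\lambda_i=\lambda_i^o$. We assume that $E[\theta_{ij}^2]<\infty$. For $i<j\le n$, define

$$\rho_{ij}=\frac{E[\theta_{ij}\theta^{(1)}_{ij}]}{E[(\theta^{(1)}_{ij})^2]},\qquad \sigma_{ij}=\frac{E[\theta_{ij}^2]}{E[(\theta^{(1)}_{ij})^2]},\qquad \mu_{ij}=\frac{\sigma_{ij}}{\rho_{ij}}. \tag{6}$$

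To interpret these quantities, write $U$, up to phases, as the first $r$ columns of $U^oe^Z$. Here $Z$ is small and skew-Hermitian, with zero diagonal and zero trailing $(N-r)\times(N-r)$ block. The *error modes* are $z_{ij}=Z_{ij}$ for $i<j\le r$, together with the noise modes $z_{in}=(Z_{i,r+1},\dots,Z_{iN})$.

To first order in $Z$, the density of $y=(U^oe^Z)^Hx$ is its equilibrium density multiplied by

$$1+\sum_{i\ne j}\frac{\lambda_i^o-\lambda_j^o}{\lambda_i^o\lambda_j^o}\,Z_{ij}\,y_i^*y_j .$$

The leading increment of $z_{ij}$ is $\gamma\theta_{ij}y_iy_j^*/(\xi_i\xi_j)$, where for $j=n$ the factor $y_j^*$ stands for $(y_{r+1}^*,\dots,y_N^*)$. At equilibrium, the phases of $y_1,\dots,y_r$ and the direction of the noise component are uniform, mutually independent, and independent of $(\xi,\Theta)$. Averaging over them shows that the linearized ODE is

$$\dot z_{ij}=-\rho_{ij}z_{ij},$$

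and that the increments of different modes are uncorrelated at equilibrium. The Lyapunov equation of the ODE method [12], [13] therefore assigns to $z_{ij}$ the steady-state variance $\gamma E[\theta_{ij}^2]/(2\rho_{ij})$, provided that $\rho_{ij}>0$.

Thus, $\rho_{ij}$ is the local convergence rate of a mode, which equals 1 for Proteus-1. The number $\mu_{ij}$ is its variance divided by that of Proteus-1. All our statements about accuracy refer to these small-gain quantities.

Variance can always be reduced by slowing down. We therefore call a tracker *admissible* if $\rho_{ij}\ge1$ for all $i<j$. Any tracker with positive rates can be made admissible by rescaling the gain in $V$. Since $\rho_{ij}^2\le\sigma_{ij}$, an admissible tracker has $\mu_{ij}\ge1$. We write

$$\bar\mu=\binom n2^{-1}\sum_{i<j}\mu_{ij},\qquad \mu_{\max}=\max_{i<j}\mu_{ij}.$$

For example, Proteus-2 has $\rho_{ij}=1-\lambda_j^o/\lambda_i^o$ and $\sigma_{ij}=\rho_{ij}^2$. If $\lambda_i^o=n+1-i$, its gain must be multiplied by at least $n$ to make it admissible. Then $\mu_{ij}\ge j-i$, so that $\bar\mu\ge(n+1)/3$.

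## III. Rotation Complexity Analysis

### A. Lower Bounds

A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The *graph* of a set of rotations has one edge for each rotation, between the two indices that it joins.

*Lemma 1:* Let $G_1,\dots,G_m$ be plane rotations of $\mathbb R^d$, $d\ge2$, whose angles have nonzero sines and whose graph is connected. If $G_1\cdots G_m$ is a sign matrix, then $m\ge2d-2$.

*Proof:* Let $D_k$ change the sign of one of the two coordinates joined by $G_k$. For either choice, $G_kD_k$ is a reflection whose normal is nonzero in exactly those two coordinates. Conjugation by a sign matrix preserves this property. Writing $G_k=(G_kD_k)D_k$ and moving the sign matrices to the right, we obtain

$$(I-2w_1w_1^T)\cdots(I-2w_mw_m^T)=D,$$

where the unit vector $w_k$ has the $k$th edge as its support, and $D=(G_1\cdots G_m)D_1\cdots D_m$.

Changing the choice of $D_k$ changes the signs of $D$ at both ends of the $k$th edge. Doing so along a path changes any two prescribed signs. We may therefore assume that $D$ has at most one negative entry.

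Let $W=[w_1,\dots,w_m]$. A product of reflections has the form $I-WTW^T$, where $T$ is triangular with diagonal entries 2 [14]. Sylvester's rank inequality gives

$$\operatorname{rank}(I-D)\ge2\operatorname{rank}W-m. \tag{7}$$

By connectedness, a vector orthogonal to all the $w_k$ vanishes as soon as one of its entries does. Hence $\operatorname{rank}W\ge d-1$, and (7) proves the lemma if $D=I$.

Otherwise $I-D=2e_ie_i^T$ for some $i$, so that $e_i$ lies in the range of $W$. Every vector orthogonal to that range then has a zero entry and must vanish. Thus $\operatorname{rank}W=d$, and (7) gives $m\ge2d-1$. □

*Theorem 2:* Let $V$ satisfy (3), and suppose that $V$ is a product of at most $m$ plane rotations along some sequence $\gamma\to0$. If $\nu$ is the number of pairs $i<j$ with $\theta_{ij}=0$, then

$$m\ge2r-1-\sqrt{8\nu}. \tag{8}$$

*Proof:* Pad the product with identity rotations so that it has $m$ factors, with angles $\alpha_k\in[-\pi,\pi]$. Put $t_k=\max(|\sin\alpha_k|,\gamma)$. Pass to a subsequence on which the planes are fixed, the angles converge, and every ratio of two of the numbers $1,\gamma,t_1,\dots,t_m$ converges in $[0,\infty]$. These numbers then fall into finitely many orders of magnitude,

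$$1=\tau_0\gg\tau_1\gg\dots\gg\tau_q=\gamma,$$

where $\tau_{a+1}/\tau_a\to0$. Rotation $k$ has *level* $a$ if $t_k/\tau_a$ has a finite positive limit. Let $\mathcal P_a$ be the partition of $\{1,\dots,n\}$ into the components of the graph of the rotations of level at most $a$. Let $p_a$ be its number of classes.

In the limit, the whole product is $I$, and the rotations of positive level become sign matrices. Moving these to the right changes at most the signs of the other angles. Lemma 1, applied to each nonsingleton class of $\mathcal P_0$, shows that at least $2(n-p_0)$ rotations have level 0.

Now fix $a\ge1$. A rotation joining different classes of $\mathcal P_{a-1}$ has level at least $a$. It therefore equals $D+(\sin\alpha_k)J_{ij}+O(\tau_a^2)$ for a sign matrix $D$. All other factors are orthogonal and block diagonal with respect to $\mathcal P_{a-1}$. Expanding the product, we find that for distinct classes $A$ and $B$,

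$$V_{AB}=\sum_{k\text{ joins }A\text{ to }B}(\sin\alpha_k)\,f_kg_k^T+O(\tau_a^2), \tag{9}$$

where $f_k$ and $g_k$ are unit vectors.

If $a<q$, then $V_{AB}=O(\gamma)=o(\tau_a)$ by (3). The sum in (9) cannot then contain exactly one rotation of level $a$. At least $p_{a-1}-p_a$ pairs of classes are joined at this level, so the level contains at least $2(p_{a-1}-p_a)$ rotations. In total, at least $2(n-p)$ rotations have level below $q$, where $p=p_{q-1}$.

If $a=q$ and no rotation joins $A$ to $B$, then (9) gives $\Theta_{AB}=0$. This can happen for at most $\nu$ pairs of classes. Consequently,

$$m\ge2n-2p+\max\left\{0,\binom p2-\nu\right\}. \tag{10}$$

Put $v=\sqrt{2\nu}$, so that (8) reads $m\ge2n-3-2v$. If $p\le v+3/2$, this follows from $m\ge2n-2p$. If $p>v+3/2$, it follows from (10) and the inequality $(p-2)(p-3)\ge v(v-4)$. For $v\le4$, that inequality holds because $p$ is an integer. For $v>4$, it holds because the left side exceeds $(v-1/2)(v-3/2)$. □

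A bilinear tracker whose gains are determined by the eigenvalue estimates has $\rho_{ij}=0$ whenever $l_{ij}=0$. If all of its modes are to converge exponentially, it needs $2r-1$ rotations by Theorem 2. The count of Proteus-2 is therefore exactly optimal among such trackers.

A general tracker may skip some pairs, either at random or when the sample carries little information about them. The next theorem limits what this can save.

*Theorem 3:* For any spectrum (5), an admissible rotation tracker with $\bar\mu\le1+\epsilon$ satisfies

$$E[m]\ge2r-1-3(r+1)\epsilon^{1/6}. \tag{11}$$

*Proof:* Fix $i<j$. Let $w=\xi_i^2\xi_j^2/E[\xi_i^2\xi_j^2]$, and let $\chi$ be the indicator of the event $\theta_{ij}=0$. The Cauchy–Schwarz inequality gives $\rho_{ij}^2\le\sigma_{ij}E[w(1-\chi)]$. Since $\rho_{ij}\ge1$,

$$E[w\chi]\le1-1/\mu_{ij}\le\mu_{ij}-1.$$

The variable $w$ is a product of two independent factors, each of which is an average of unit exponential variables. By convexity, $E[w^{-1/2}]\le\Gamma(1/2)^2=\pi$. Hölder's inequality yields

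$$E[\chi]\le E[w\chi]^{1/3}E[w^{-1/2}]^{2/3}\le\big(\pi^2(\mu_{ij}-1)\big)^{1/3}.$$

Summing over the pairs and using concavity, we get $E[\nu]\le(n^2/2)(\pi^2\epsilon)^{1/3}$. Hence $E[\sqrt{8\nu}]\le2\pi^{1/3}n\epsilon^{1/6}$. As $2\pi^{1/3}<3$, the result follows from (8). □

### B. Trackers That Attain the Bounds

For a set $A$ of indices, let $\xi_A$ be the vector obtained from $\xi$ by zeroing the entries outside $A$.

A *schedule* starts from $n'$ of the indices, $2\le n'\le n$, each forming its own group. Each step *couples* two current groups $A$ and $B$ with a real gain $g$, and may then *merge* them. The generator of the step is

$$K=g\,(\xi_A\xi_B^T-\xi_B\xi_A^T).$$

Thus, the step adds $g$ to $l_{ij}$ for all $i\in A$ and $j\in B$. The schedule ends when one group remains.

The following lemma extends the construction of Proteus-2 [2] to arbitrary trees. That algorithm corresponds to merging $\{i\}$ with $\{i+1,\dots,n\}$, with gain $-1/\lambda_i$, for $i=r,\dots,1$.

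*Lemma 4:* Suppose that a schedule has $m_0$ steps without a merge, and let $\Theta$ be the sum of its generators. Then some product of $2n'-3+m_0$ plane rotations equals $\exp(\gamma\Theta)+O(\gamma^2)$.

*Proof:* We keep the product of the rotations issued in the first $t$ steps in the form

$$e^{\gamma K_1}\cdots e^{\gamma K_t}P.$$

Here $P$ is orthogonal, and each current group $A$ has an index $\kappa(A)\in A$ with $Pe_{\kappa(A)}=\xi_A/\|\xi_A\|$. Initially, $P=I$.

To couple $A$ and $B$, multiply on the right by $G=\exp(\alpha J_{\kappa(A)\kappa(B)})$, where $\alpha=\gamma g\|\xi_A\|\|\xi_B\|$. Then $PG=e^{\gamma K}P$, as required.

To merge them, multiply next by the rotation in the same plane that maps $e_{\kappa(A)}$ to

$$\big(\|\xi_A\|e_{\kappa(A)}+\|\xi_B\|e_{\kappa(B)}\big)/\|\xi_{A\cup B}\|.$$

Absorb this rotation into $P$, and set $\kappa(A\cup B)=\kappa(A)$. The two rotations share a plane and so count as one. In the last step, omit the second of them.

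This uses $n'-1+m_0$ rotations and leaves $P$ as a product of $n'-2$ rotations. Multiplying on the right by $P^T$ completes the construction. □

We choose the schedule by placing the eigenvalue estimates in nested random grids on the real line. Fix an integer $b\ge2$. Draw $\omega$ uniformly from $[0,1)$, and put $h_s=b^{s+\omega}$ for $s\in\mathbb Z$. Let $\mathcal G_0$ be a uniformly shifted grid of spacing $h_0$. For $s\le0$, obtain $\mathcal G_{s-1}$ by dividing each cell of $\mathcal G_s$ into $b$ equal parts. For $s\ge0$, choose $\mathcal G_{s+1}$ uniformly among the $b$ subgrids of $\mathcal G_s$ with spacing $h_{s+1}$.

Given $\omega$, every $\mathcal G_s$ is uniformly shifted. Given $\mathcal G_s$ as well, $\mathcal G_{s+1}$ is uniform among its $b$ subgrids, for $s$ of either sign. Define

$$S_b=\frac12+\dots+\frac1b,\qquad c_b=\frac{\ln b}{S_b}. \tag{12}$$

Then $c_2=\ln4$ and $c_b=1+O(1/\ln b)$.

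*Lemma 5:* Let $\lambda\ne\lambda'$. In the coarsest grid that separates these points, let $\zeta$ and $\zeta'$ be the centers of their cells. Then $X=c_b(\lambda'-\lambda)/(\zeta'-\zeta)$ satisfies

$$0<X\le2c_b,\qquad E[X]=1,\qquad E[X^2]=c_b. \tag{13}$$

*Proof:* Fix $\omega$ and $s$, and put $t=|\lambda'-\lambda|/h_s$. The grid $\mathcal G_s$ separates the points with probability at most $t$, so a coarsest separating grid exists almost surely.

Exactly $a$ points of $\mathcal G_s$ lie between $\lambda$ and $\lambda'$ with probability $(1-|t-a|)_+$. Given this, none of them belongs to $\mathcal G_{s+1}$ with probability $(1-a/b)_+$. If both events occur and $a\ge1$, then $\mathcal G_s$ is the coarsest separating grid and $X=c_bt/a$. The bounds on $X$ follow from $0<t\le a+1$.

Summation over $s$ and integration over $\omega$ together amount to integration against $dt/(t\ln b)$. Therefore,

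$$E[X^k]=\frac{c_b^k}{\ln b}\sum_{a=1}^{b-1}\Big(1-\frac ab\Big)\int_{a-1}^{a+1}\Big(\frac ta\Big)^k(1-|t-a|)\,\frac{dt}t .$$

For both $k=1$ and $k=2$, the integral equals $1/a$. The sum is then $S_b$, so that $E[X^k]=c_b^{k-1}$. □

Suppose that the eigenvalue estimates are distinct. Call a grid cell a *node* if at least two of its $b$ subcells contain estimates. Its *children* are the sets of indices in the occupied subcells, and $\zeta_A$ denotes the center of the subcell of child $A$. For two children of one node, put

$$g(A,B)=\frac{c_b}{\zeta_B-\zeta_A}. \tag{14}$$

Each pair $i\ne j$ lies in different children, $i\in A$ and $j\in B$, of exactly one node. The variable $X_{ij}=g(A,B)(\lambda_j-\lambda_i)$ satisfies (13).

*Theorem 6:* For every $r$, there is a rotation tracker with $2r-1$ rotations per update such that

$$E[\Theta\mid\xi,\lambda_1,\dots,\lambda_n]=\Theta^{(1)} \tag{15}$$

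whenever the eigenvalue estimates are distinct. For every spectrum (5) and all $i<j$, it has $\rho_{ij}=1$ and $\mu_{ij}=\ln4$.

*Proof:* At each update, draw fresh grids with $b=2$. Visit the nodes from the finest to the coarsest. At each node, couple its two children with gain (14) and merge them. By Lemma 4, this takes $2n-3=2r-1$ rotations.

The resulting entries are $\theta_{ij}=X_{ij}\theta^{(1)}_{ij}$. Given the eigenvalue estimates, the variables $X_{ij}$ are independent of $\xi$. Lemma 5 now gives (15), $\rho_{ij}=1$ and $\sigma_{ij}=c_2$. □

The first-order increment of $U$ is linear in $\Theta$. By (15), this tracker therefore has the ODE of Proteus-1, namely [1, eqs. (17)–(19)], wherever the eigenvalue estimates are distinct. This identity requires neither Gaussian data nor an orthonormal $U$. In particular, the local restoration of orthonormality described in [1, Th. 7] carries over.

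We next use a large base $b$ to bring the variance ratio close to 1. Coupling all pairs of children at every node could take too many rotations, so most of these couplings are only sampled.

*Theorem 7:* There is an absolute constant $C$ with the following property. For every $r$, some rotation tracker satisfies (15), uses at most $2r-1$ rotations in every update, and has

$$\rho_{ij}=1,\qquad \bar\mu\le1+\frac C{\ln(r+1)},\qquad \max_{i\le r}\mu_{in}\le1+\frac C{\ln(r+1)} \tag{16}$$

for every spectrum (5).

*Proof:* Put

$$b=\lceil n^{1/4}\rceil,\qquad \ell=\log_2(2n),\qquad q=\lceil b\ell\sqrt n/2\rceil .$$

Only finitely many $n$ have $q>n/2$. For these, use Theorem 6.

Otherwise, at each update retain a uniformly random set of $n'=n-q$ indices. A given pair is retained with probability

$$\beta=\frac{n'(n'-1)}{n(n-1)}=1-O(n^{-1/4}\ln n).$$

Draw the grids independently, and form the nodes from the retained indices alone.

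At each node, designate a *pivot* child $P$. It is the child containing index $n$ if there is one, and otherwise a child of largest size. The other children are *minor*.

Follow a fixed index from the root downward. It can pass from a node containing $n$ into a minor child at most once. Every other passage into a minor child at least halves the size of its set. Each index therefore lies in at most $\ell$ minor children. Summing over all unordered pairs of minor children of a common node, we obtain

$$\sum_{\{A,B\}}\sqrt{|A||B|}\le\sum_{\{A,B\}}\frac{|A|+|B|}2\le\frac{b\ell n}2. \tag{17}$$

Assign to each such pair the probability $p_{AB}=\min\{1,\sqrt{|A||B|/n}\}$. By (17), these numbers sum to at most $q$. To select pairs, use systematic sampling: lay half-open intervals of lengths $p_{AB}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Each pair is selected with probability $p_{AB}$, and at most $q$ pairs are selected.

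Visit the nodes from the finest to the coarsest. At each node, order the minor children by increasing $|\zeta_A-\zeta_P|$ and proceed as follows.

i) For each selected pair, with $B$ preceding $A$, couple $A$ and $B$ with gain $[g(A,B)-g(A,P)]/(\beta p_{AB})$. Do not merge them.

ii) For each minor child $A$ in order, couple $A$ and the current group containing $P$ with gain $g(A,P)/\beta$. Merge them.

By Lemma 4, this takes at most $2(n-q)-3+q\le2r-1$ rotations.

Let $Y_{ij}=l_{ij}(\lambda_j-\lambda_i)$, so that $\theta_{ij}=Y_{ij}\theta^{(1)}_{ij}$. If the pair is not retained, then $Y_{ij}=0$. For a retained pair, condition on the grids and the retained set, and consider the node that separates $i$ from $j$.

If one of the two indices lies in the pivot, then $\beta Y_{ij}=X_{ij}$. Otherwise, say $i\in A$ and $j\in B$, with $B$ preceding $A$. If $\chi$ indicates that this pair of children is selected, then

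$$\beta Y_{ij}=X_{ij}\Big[\eta+(1-\eta)\frac{\chi}{p_{AB}}\Big],\qquad \eta=\frac{g(A,P)}{g(A,B)}=\frac{\zeta_B-\zeta_A}{\zeta_P-\zeta_A}.$$

The ordering gives $|1-\eta|\le1$. Hence $\beta Y_{ij}$ has conditional mean $X_{ij}$ and conditional variance at most $4c_b^2(1/p_{AB}-1)$.

It follows that $E[Y_{ij}]=1$ for every pair. This proves (15), and shows that $\rho_{ij}=1$ and $\mu_{ij}=E[Y_{ij}^2]$. Since $|A||B|(1/p_{AB}-1)\le\sqrt{n|A||B|}$, we obtain from (13) and (17)

$$\sum_{i<j}\mu_{ij}\le\binom n2\frac{c_b}\beta+\frac{2c_b^2\,b\ell\,n^{3/2}}{\beta^2}.$$

Thus $\bar\mu\le c_b+O(n^{-1/4}\ln n)=1+O(1/\ln n)$. Finally, index $n$ never lies in a minor child, so $\mu_{in}=c_b/\beta$ for every $i\le r$. □

Theorems 3 and 7 together show that $(2+o(1))r$ is the optimal rotation count for an admissible tracker with $\bar\mu\to1$, along every sequence of spectra (5). The last bound in (16) shows that the average ratio of our tracker still tends to 1 if each noise mode is weighted by its dimension $N-r$.

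### C. Limits on the Worst Mode

Theorem 7 controls the average ratio, whereas Theorem 6 controls every mode. We finish with two lower bounds that apply to restricted classes of trackers. The first shows that the constant $\ln4$ cannot be lowered uniformly in $r$ by choosing other merge trees or gains. The second shows that, for bilinear trackers, a ratio bounded in $r$ cannot be obtained with $O(r)$ rotations in the adjacent planes used by Proteus-2.

*Theorem 8:* Let $\lambda_i^o=n+1-i$ for $i\le n$. Consider an admissible rotation tracker with $\theta_{ij}=l_{ij}\xi_i\xi_j$, where at equilibrium the possibly random matrix $L=[l_{ij}]$ is independent of $\xi$.

a) If $L$ comes from a schedule in which every step is a merge, then

$$\mu_{\max}\ge\frac{\ln4}{c_n}=(1-o(1))\ln4 .$$

b) If every rotation joins consecutive indices, then

$$\mu_{\max}E[m]\ge\frac{nS_n}{\pi^2}=(1-o(1))\frac{r\ln r}{\pi^2}.$$

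*Proof:* Write $\mu=\mu_{\max}$ and $Y_{ij}=l_{ij}(i-j)$. Then $E[Y_{ij}]=\rho_{ij}\ge1$ and $E[Y_{ij}^2]\le\mu\rho_{ij}$. Define

$$f_{ij}=1-(1-Y_{ij}/\mu)^2,\qquad F=\sum_{i<j}\frac{f_{ij}}{j-i}.$$

We have $E[f_{ij}]\ge1/\mu$ and $\sum_{i<j}1/(j-i)=nS_n$. Hence

$$E[F]\ge nS_n/\mu. \tag{18}$$

It remains to bound $F$ from above for each realization.

a) Consider a merge of $A$ and $B$ with gain $g$. Put $d=|A|+|B|$ and

$$M=\sum_{i\in A,\,j\in B}\operatorname{sgn}(i-j),\qquad \Delta=\sum_{i\in A,\,j\in B}|i-j|.$$

This merge contributes $2(g/\mu)M-(g/\mu)^2\Delta\le M^2/\Delta$ to $F$.

Relabel $A\cup B$ as $1,\dots,d$ in increasing order. This preserves $M$ and does not increase $\Delta$. For each $i$,

$$\sum_{j=1}^d(i-j)=\frac d2\sum_{j=1}^d\operatorname{sgn}(i-j).$$

When this is summed over $i\in A$, the terms with $j\in A$ cancel on both sides. It follows that $\Delta\ge d|M|/2$. Since $|M|\le|A||B|$, the contribution is at most

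$$\frac{2|A||B|}d\le\frac12\big(d\log_2d-|A|\log_2|A|-|B|\log_2|B|\big).$$

Here we used the standard entropy inequality $4p(1-p)\le-p\log_2p-(1-p)\log_2(1-p)$. The right side telescopes over the merges, giving $F\le\frac12n\log_2n$. Together with (18), this proves a).

b) For $1\le k<n$, let $L_k$ be the block of $L$ with rows $i\le k$ and columns $j>k$. The rank of the corresponding block of $V$ is at most the number of rotations joining $k$ and $k+1$, because the rank of an off-diagonal block is subadditive under matrix products.

Divide this block by $\gamma$, and pass to the limit along a sequence with $m$ rotations in fixed planes. Rank cannot increase in the limit, and all $\xi_i>0$. Therefore $\sum_k\operatorname{rank}L_k\le m$.

Let $H_k=[1/(j-i)]_{i\le k<j}$. Up to the order of its rows, this is a submatrix of the Hilbert matrix, so its spectral norm is at most $\pi$. The Eckart–Young theorem gives

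$$\sum_{i\le k<j}\frac{f_{ij}}{(j-i)^2}=\|H_k\|_F^2-\|H_k+L_k/\mu\|_F^2\le\pi^2\operatorname{rank}L_k .$$

In the sum over $k$, each pair occurs $j-i$ times. Hence $F\le\pi^2m$, and (18) proves b). □

Among all admissible rotation trackers with $2r-1$ rotations, the best bound on $\mu_{\max}$ that holds for all $r$ and all spectra lies between 1 and $\ln4$. We have not determined its value.
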